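# A Short Proof of the Explanation Identity for Weighted Model Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Explanations give lower and upper bounds on the weighted model count of a theory that consists of constraints and acyclic definitions of unit-weight variables. The bounds rest on Theorem 1 of Renkens, Kimmig, Van den Broeck, and De Raedt (2014). We prove both parts of that theorem, at full strength, by repeating one elimination step. We also show that their Theorem 2, on finding a best explanation by max-SAT, is false as stated, and prove its conclusion for a different encoding that can have exponential size. Finally, we shorten their proof that optimal splits, defined up to logical equivalence, are NP-hard to find.

## 1 Introduction

Inference in probabilistic logic programs reduces to weighted model counting (WMC) (Fierens et al. 2011). When the exact count is too expensive, one can count only the worlds covered by a few explanations of the query. Renkens et al. (2014) turned this idea into an anytime algorithm. Their Theorem 1 says that these worlds can be counted without consulting the program, and gives a product formula for a single explanation. We regard it as their main theorem, since the algorithm's bounds depend on it.

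Their proof outline uses three counting arguments:

1. Every assignment to the probabilistic facts extends to exactly one model of the definitions. This is asserted, and a full proof needs an induction.
2. The resulting correspondence between models preserves weights.
3. A sum over assignments factors into a product.

Our main contribution is a proof that replaces all three by one step, which deletes a variable together with the only conjunct mentioning it. No model is constructed and no uniqueness statement is needed. The step itself is classical and the original outline is already brief, so the gain is one of economy.

Section 2 fixes notation, and Section 3 proves the main theorem. Sections 4 and 5 treat the other two theorems of Renkens et al., and Section 6 credits earlier work.

## 2 Background

Each literal $l$ has a positive real weight $w(l)$. An interpretation is identified with the set of its true literals. The empty conjunction is *true* and the empty disjunction is *false*.

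**Definition 1 (Weighted Model Count).** For a formula $G$ whose variables lie in a finite set $X$,

$$\mathrm{WMC}_X(G)=\sum_{i\models G}\ \prod_{l\in i}w(l),$$

where $i$ ranges over the interpretations of $X$.

Grouping the terms by the value of a variable $v$ gives the *Shannon expansion*

$$\mathrm{WMC}_{X\cup\{v\}}(G)=w(v)\,\mathrm{WMC}_X(G|_v)+w(\neg v)\,\mathrm{WMC}_X(G|_{\neg v}).$$

Here $v\notin X$, and $G|_v$ and $G|_{\neg v}$ arise from $G$ by replacing $v$ with *true* and *false*, respectively.

**Example 1.** Our running example has two fair coins and two rules.

```
0.5::x.
0.5::y.
a :- x, y.
b :- not x, y.
```

The rules become $\Delta=(a\leftrightarrow x\wedge y)\wedge(b\leftrightarrow\neg x\wedge y)$, and the query is $\Gamma=a\vee b$. Literals on $x,y$ weigh $1/2$, and literals on $a,b$ weigh $1$.

## 3 Explanations

The next two definitions are those of Renkens et al.

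**Definition 2 (Intensional Split).** An *intensional split* $(E,I,\Delta,\Gamma)$ of a theory $\Phi$ over $V$ partitions $V$ into *extensional* variables $E$ and *intensional* variables $I=\{d_1,\dots,d_k\}$, so that

- (i) $\Phi\equiv\Delta\wedge\Gamma$;
- (ii) $\Delta=\bigwedge_{j=1}^k(d_j\leftrightarrow\alpha_j)$;
- (iii) $\alpha_j$ mentions only variables in $E\cup\{d_{j+1},\dots,d_k\}$;
- (iv) $w(d_j)=w(\neg d_j)=1$ for every $j$.

**Definition 3 (Explanation).** An *explanation* of $\Phi$ is a conjunction $e$ of literals on distinct variables of $E$ such that $\Delta\wedge e\models\Gamma$. We write $V_e$ for its set of variables.

**Theorem 1 (Renkens et al. 2014).** *Let $\Phi$ have intensional split $(E,I,\Delta,\Gamma)$, and let $\psi=e_1\vee\dots\vee e_m$ be a disjunction of explanations. Then*

$$\mathrm{WMC}_V(\Phi\wedge\psi)=\mathrm{WMC}_E(\psi).\tag{1}$$

*Moreover, every explanation $e$ satisfies*

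$$\mathrm{WMC}_E(e)=\prod_{l\in e}w(l)\cdot\prod_{v\in E\setminus V_e}\bigl(w(v)+w(\neg v)\bigr).\tag{2}$$

*Proof.* Let $F$ and $\alpha$ be formulas over $X$, and let $v\notin X$. Expanding on $v$ gives

$$\mathrm{WMC}_{X\cup\{v\}}(C\wedge F)=c\cdot\mathrm{WMC}_X(F)$$

in each of the following cases.

| conjunct $C$ | factor $c$ |
|---|---|
| $v\leftrightarrow\alpha$, where $w(v)=w(\neg v)=1$ | $1$ |
| a literal $l$ on $v$ | $w(l)$ |
| *true* | $w(v)+w(\neg v)$ |

In the first case the expansion reads $\mathrm{WMC}_X(\alpha\wedge F)+\mathrm{WMC}_X(\neg\alpha\wedge F)=\mathrm{WMC}_X(F)$. In the other two, each branch is $F$ or *false*.

Since $\Delta\wedge\psi\models\Gamma$, we have $\Phi\wedge\psi\equiv\Delta\wedge\psi$. Delete $d_1,\dots,d_k$ from $\Delta\wedge\psi$, in this order, using the first row. The row applies because $d_j$ occurs neither in $\psi$ nor, by (iii), in $\alpha_j,\dots,\alpha_k$. What remains is $\psi$ over $E$, which proves (1).

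Deleting the variables of $E$ from $e$ using the other two rows leaves $\mathrm{WMC}_\emptyset(\mathit{true})=1$ and collects the factors in (2). □

**Example 2.** In the running example, $y$ is an explanation, although it determines neither $a$ nor $b$. Deleting $a,b,x,y$ from $\Delta\wedge y$ yields the factors $1,1,1,\frac12$.

## 4 Algorithm

Write $z_v=w(v)+w(\neg v)$ and $Z=\prod_{v\in E}z_v$. For probabilistic logic programs, $Z=1$.

### Computing Bounds

**Corollary 1.** *Let $\Phi$ have intensional split $(E,I,\Delta,\Gamma)$. Let $\psi$ and $\chi$ be disjunctions of explanations for the constraints $\Gamma$ and $\neg\Gamma$, respectively. Then*

$$\mathrm{WMC}_E(\psi)\le\mathrm{WMC}_V(\Phi)\le Z-\mathrm{WMC}_E(\chi).$$

*Proof.* As weights are positive, (1) gives the lower bound. It likewise gives $\mathrm{WMC}_E(\chi)\le\mathrm{WMC}_V(\Delta\wedge\neg\Gamma)=\mathrm{WMC}_V(\Delta)-\mathrm{WMC}_V(\Phi)$. Theorem 1 for the constraint *true* and the empty explanation gives $\mathrm{WMC}_V(\Delta)=Z$. □

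### Explanation Finding

The bounds hold for any choice of explanations. To find good ones, Renkens et al. use weighted partial max-SAT (WPMS). A solution of a WPMS problem satisfies all hard clauses and minimizes the total weight of the violated soft clauses.

Their encoding $W(\Phi)$ replaces the literals $v$ and $\neg v$ by mutually exclusive variables $v^+$ and $v^-$. Setting both to false leaves $v$ unassigned. The translated $\Gamma$ is hard, and so is the translated definition of each intensional variable that is assigned. An assignment *encodes* the conjunction of the extensional literals that it selects.

Their Theorem 2 asserts that a solution of $W(\Phi)$ encodes an explanation maximizing (2). This is false, so we cannot reprove it as stated.

**Example 3.** In the running example, $a^+\vee b^+$ is hard. If $a^+$ holds, the definition of $a$ forces $x^+\wedge y^+$. If $b^+$ holds, the definition of $b$ forces $x^-\wedge y^+$. The same happens if the definitions are put in clausal form before translation.

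The hard clauses are satisfied by making exactly $a^+,b^-,x^+,y^+$ true, so a solution exists. Every solution encodes $x\wedge y$ or $\neg x\wedge y$, with count $1/4$. But the explanation $y$ has count $1/2$.

The conclusion does hold for a different encoding $W^*(\Phi)$, which has variables $v^+,v^-$ only for $v\in E$. Write $l^\circ$ for the variable representing the literal $l$. The clauses are:

1. for each $v\in E$, the hard clause $\neg v^+\vee\neg v^-$;
2. for each model $i$ of $\Delta\wedge\neg\Gamma$, the hard clause $\bigvee l^\circ$, taken over the extensional literals $l$ that are false in $i$;
3. for each literal $l$ on a variable $v\in E$, the soft clause $\neg l^\circ$ with weight $\log(z_v/w(l))$.

**Theorem 2.** *Let $\Phi$ have an intensional split and at least one explanation. Then the solutions of $W^*(\Phi)$ encode exactly the explanations $e$ that maximize $\mathrm{WMC}_E(e)$.*

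*Proof.* The assignments satisfying the first family correspond to the conjunctions $e$ of literals on distinct variables of $E$. The second family says that every model of $\Delta\wedge\neg\Gamma$ falsifies $e$, which means $\Delta\wedge e\models\Gamma$. By (2), the cost of $e$ is $\log(Z/\mathrm{WMC}_E(e))$. □

The second family can be exponentially large. The next result shows that an efficient repair of the hard clauses is unlikely.

**Proposition 1.** *Suppose that from any theory with an intensional split one can compute, in polynomial time, hard clauses over the variables $v^+,v^-$ and auxiliary variables such that*

- *every satisfying assignment encodes an explanation, and*
- *if an explanation exists, some satisfying assignment encodes one that maximizes (2).*

*Then $\mathrm{NP}=\mathrm{coNP}$.*

*Proof.* Given a formula $F$, take $I=\emptyset$, $\Gamma=F$, and all weights $1/2$. The empty conjunction is an explanation exactly when $F$ is valid, and it is then the unique maximizer of (2). So $F$ is valid exactly when the hard clauses are satisfiable with every $v^+$ and $v^-$ false. This places validity in NP. □

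## 5 Beyond Probabilistic Logic Programs

A general WMC problem comes without a split. Renkens et al. prove the following result by a reduction from maximum independent set. With Corollary 1, a reduction from satisfiability is shorter.

**Theorem 3 (Renkens et al. 2014).** *Given a WMC problem, it is NP-hard to find an intensional split, in the sense of Definition 2, that maximizes $|I|$.*

*Proof.* Given a formula $F$ and a fresh variable $u$, let $\Phi=F\wedge(u\vee\neg u)$, with all weights $1$.

If $F$ is unsatisfiable, then $\Delta=\bigwedge_{v\in V}(v\leftrightarrow\mathit{true})$ and $\Gamma=\mathit{false}$ give a split with $I=V$. If $F$ is satisfiable, then $\mathrm{WMC}_V(\Phi)\ge2$, whereas a split with $I=V$ would give $\mathrm{WMC}_V(\Phi)\le Z=1$ by Corollary 1. Hence one optimal split decides whether $F$ is satisfiable. □

This proof uses condition (i) as written, that is, as a logical equivalence. It does not cover the variant in which each definition must appear verbatim as a conjunct of $\Phi$. The original reduction covers that variant.

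## 6 Related Work

Bounding a probability by a subset of its explanations goes back to Poole (1993). Theorems 1 and 3, the bounds of Corollary 1, and the logarithmic costs are due to Renkens et al. (2014).

The usual justification for identities like (1) is a weight-preserving bijection between models, as in the account of Tseitin variables by Derkinderen (2024). Lagniez, Lonca, and Marquis (2016) eliminate defined variables in unweighted counting. Closest to our argument is a lemma of Holtzen, Millstein, and Van den Broeck (2019), which removes functionally dependent variables from a weighted count, starting with a single variable. There, functional dependence is a hypothesis to be verified. Our step only checks where a variable occurs, and it also yields (2).

We claim no novelty for the step itself. It is Shannon's (1949) expansion, and its first case is the propositional counterpart of removing a barren node from an influence diagram (Shachter 1986).

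Example 3 applies to $W(\Phi)$ a distinction analyzed by Sebastiani (2025): a partial assignment can entail a formula without evaluating it to true. He illustrates it with the same formula, up to renaming. The encoding $W^*$ is an instance of the hitting-set approach to implicants and abduction (Previti et al. 2015; Ignatiev, Morgado, and Marques-Silva 2016), where such clauses are generated on demand. Proposition 1 is an elementary relative of the hardness results of Umans (1999) for shortest implicants.

## 7 Conclusions

For acyclic definitions of unit-weight variables, both parts of the explanation identity follow from one elimination step, and the anytime bounds follow from the identity. The original max-SAT encoding can miss the best explanation. The encoding $W^*$ always finds one when explanations exist, at the price of possibly exponential size.
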